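# A short proof of the plug-in bound for classification with reject option

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbei and Wegkamp (2005, Theorem 2) bound the regret of a plug-in classifier with rejection cost $d$ by two terms. One measures the error in estimating the regression function $\eta$, and the other the mass of $\eta(X)$ near $d$ and $1-d$. We prove their theorem in a few lines, without a formula for the regret and without listing the ways in which two classifiers can disagree. The proof lowers their constant $2(1-d)$ to $1$, which is optimal.

The identity behind the proof also gives elementary proofs of oracle inequalities for empirical risk minimizers, and a corrected bound for unequal misclassification costs.

*Running title:* A short proof of the plug-in bound

*MSC2020 Subject classification:* Primary 62C05; secondary 62G05, 62H30.

*Keywords and phrases:* Chow's rule, margin condition, oracle inequality, plug-in rules, reject option.

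## 1 Introduction

A classifier with a reject option observes $X\in\mathbb R^k$ and either predicts the label $Y\in\{0,1\}$ or declines to do so. In the model of Chow (1970), a wrong prediction costs $1$ and a rejection costs $d\in[0,1/2]$. Write $\eta(x)=\mathbb P\{Y=1\mid X=x\}$.

We code the decisions "predict 0", "reject" and "predict 1" as $-1$, $0$ and $1$. If the label is $1$ with probability $p$, their expected costs are
$$
\ell(-1,p)=p,\qquad \ell(0,p)=d,\qquad \ell(1,p)=1-p. \tag{1}
$$
A classifier $f$ therefore has risk $L_d(f)=\mathbb E\,\ell(f(X),\eta(X))$. Since $d\le 1-d$, the decision
$$
\varphi(p)=\mathbb 1_{\{p>1-d\}}-\mathbb 1_{\{p<d\}} \tag{2}
$$
attains the smallest of the three costs in (1), for every real $p$. Thus $f^*=\varphi\circ\eta$ is the Bayes rule, and the regret of $f$ is $\Delta_d(f)=L_d(f)-L_d(f^*)$. Any real-valued estimate $\widehat\eta$ gives a plug-in rule $\widehat f=\varphi\circ\widehat\eta$.

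Count the thresholds within distance $\delta$ of $p$ by
$$
N_\delta(p)=\mathbb 1_{\{|d-p|\le\delta\}}+\mathbb 1_{\{|1-d-p|\le\delta\}},
\qquad\text{and put}\qquad P_d(\delta)=\mathbb E\,N_\delta(\eta(X)).
$$
The main theorem on plug-in rules in Herbei and Wegkamp (2005), their Theorem 2, states that
$$
\Delta_d(\widehat f)\le\inf_{\delta\ge0}\Big\{2(1-d)\,\mathbb P\{|\widehat\eta(X)-\eta(X)|>\delta\}+\delta P_d(\delta)\Big\}. \tag{3}
$$

Their proof first derives an exact formula for the regret by sorting the six ways in which $\widehat f$ and $f^*$ can disagree. It then bounds the resulting terms on threshold-crossing events. Denis and Hebiri (2015, Propositions 1 and 4) follow the same plan when the rejection probability is prescribed. The exact formula can also be obtained from the representations of Savage (1971) and Schervish (1989); see Reid and Williamson (2011). Charoenphakdee, Cui, Zhang, and Sugiyama (2021) use a related reduction to two cost-sensitive binary problems.

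Our proof needs neither the formula nor a decomposition of the loss. It uses the fact that the plug-in decision would be optimal if $\widehat\eta$ were the truth. That comparison is standard. It underlies, for example, bounds for general losses in Nowak-Vila, Bach, and Rudi (2018) and Hu, Kallus, and Mao (2020). Splitting according to the size of $|\widehat\eta-\eta|$ is also standard; see Herbei and Wegkamp (2005) and Audibert and Tsybakov (2007). What we add is the observation that, in the coding (1), the comparison leaves exactly a count of thresholds, so that (3) follows with no loss in the constants.

Section 2 contains the entire proof of (3), and Section 3 shows that our constants are optimal. The remaining sections are applications: Section 4 treats empirical risk minimizers, and Section 5 unequal costs.

## 2 Plug-in rules

The line $p\mapsto\ell(a,p)$ has slope $-a$. Hence, for all decisions $a,b$ and all real $p,q$,
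$$
\ell(a,p)-\ell(b,p)=\big[\ell(a,q)-\ell(b,q)\big]+(a-b)(q-p). \tag{4}
$$

**Theorem 1.** *For every $0\le d\le 1/2$, every estimate $\widehat\eta$ and every $\delta\ge0$,*
$$
\Delta_d(\widehat f)\le \mathbb P\{|\widehat\eta(X)-\eta(X)|>\delta\}+\delta P_d(\delta). \tag{5}
$$
*In particular, (3) holds, because $1\le 2(1-d)$.*

*Proof.* Put $p=\eta(X)$, $q=\widehat\eta(X)$ and $r=\ell(\varphi(q),p)-\ell(\varphi(p),p)$, so that $\Delta_d(\widehat f)=\mathbb E\,r$. We always have $r\le1$, since the costs at $p$ lie in $[0,1]$. If $|q-p|\le\delta$, then
$$
r\;\le\;\big(\varphi(q)-\varphi(p)\big)(q-p)\;\le\;\delta N_\delta(p).
$$
The first inequality follows from (4), whose bracket is nonpositive because $\varphi(q)$ is optimal at $q$. The second holds because an indicator in (2) can differ at $p$ and $q$ only if its threshold is within $\delta$ of $p$. So $r\le\mathbb 1_{\{|q-p|>\delta\}}+\delta N_\delta(p)$, and taking expectations gives (5). □

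**Remark.** Ties at the thresholds, the values $d=0$, $d=1/2$ and $\delta=0$, and estimates outside $[0,1]$ need no separate treatment. The last inequality in the proof is pointwise. When $\widehat\eta$ is computed from a sample, (5) therefore holds both conditionally on the sample and after averaging over it.

## 3 Illustrations

Let $0<\delta<d<1/2$. Equality holds in (5) in each of the following examples.

*A large estimation error.* Take $\eta\equiv0$ and $\widehat\eta\equiv1$. The regret and the first term of (5) both equal $1$, while $P_d(\delta)=0$.

*A small estimation error.* Take $\eta\equiv d-\delta$ and $\widehat\eta\equiv d$. The plug-in rule rejects and has regret $\delta$. The first term of (5) vanishes, while $P_d(\delta)=1$.

So neither coefficient in (5) can be lowered, even if the other is raised.

## 4 Empirical risk minimization

Let $P_n$ denote the average over $n$ independent copies of $(X,Y)$, and set
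$$
g_f(x,y)=\ell(f(x),y)-\ell(f^*(x),y).
$$
Then $\mathbb E g_f=\Delta_d(f)\le 1$ and $|g_f-g_{f'}|\le\mathbb 1_{\{f\ne f'\}}$. In this section $\widehat f$ is a measurable minimizer over a class $\mathcal F$ of the empirical risk, or equivalently of $P_ng_f$. Write $\bar\Delta=\inf_{f\in\mathcal F}\Delta_d(f)$.

We use the margin condition
$$
P_d(s)\le 2As^\alpha\quad\text{for all } s>0, \tag{6}
$$
where $A>0$ and $\alpha\ge0$. It is implied by condition (22) of Herbei and Wegkamp (2005).

The only deviation inequality we need is Chernoff's bound. If $\lambda>0$ and $\lambda|h|\le1$, then Markov's inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$ give
$$
\mathbb P\{P_nh\le0\}\le(\mathbb E e^{-\lambda h})^n\le\exp\{-n(\lambda\,\mathbb Eh-\lambda^2\,\mathbb Eh^2)\}. \tag{7}
$$

Herbei and Wegkamp control $\mathbb Eg_f^2$ through their regret formula, following Tsybakov (2004). Identity (4) again takes the place of that formula.

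**Lemma 2.** *For all classifiers $f,f'$ and all $s>0$,*
$$
\mathbb E(g_f-g_{f'})^2\le\mathbb P\{f(X)\ne f'(X)\}\le P_d(s)+\frac{\Delta_d(f)+\Delta_d(f')}{s}.
$$

*Proof.* Suppose $N_s(p)=0$, so that $\varphi$ is constant on $[p-s,p+s]$. Let $b=\varphi(p)$ and $a\ne b$, and take $q=p+s\operatorname{sign}(a-b)$ in (4). The bracket is now nonnegative, so $\ell(a,p)-\ell(b,p)\ge s$.

Consequently, if $f(X)\ne f'(X)$, then either $N_s(\eta(X))\ge1$ or one of the two classifiers has conditional regret at least $s$. Markov's inequality finishes the proof. □

We begin with finite classes. The entropy step below is familiar from Zhang (2006) and Russo and Zou (2016).

**Theorem 3.** *Let $\mathcal F$ have $M$ elements. For all $\rho>0$ and $0<s\le1$,*
$$
\mathbb E\Delta_d(\widehat f)\le(1+\rho)\bar\Delta+\frac\rho2\,sP_d(s)+\frac{(2+\rho)^2}{2s}\,\frac{\log M}{\rho n}. \tag{8}
$$
*Under (6), with $C=\rho A+(2+\rho)^2/2$,*
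$$
\mathbb E\Delta_d(\widehat f)\le(1+\rho)\bar\Delta+C\Big(\frac{\log M}{\rho n}\Big)^{\frac{1+\alpha}{2+\alpha}}. \tag{9}
$$

*Proof.* Let $\bar f\in\mathcal F$ attain $\bar\Delta$, and put $\varepsilon=\rho/(2+\rho)$ and $\pi_f=\mathbb P\{\widehat f=f\}$. If $\widehat f=f$, then $P_n(g_f-g_{\bar f})\le0$. So (7) with $\lambda=\varepsilon s$ and Lemma 2 give, whenever $\pi_f>0$,
$$
n\varepsilon s\big[(1-\varepsilon)\Delta_d(f)-(1+\varepsilon)\bar\Delta-\varepsilon sP_d(s)\big]\le\log(1/\pi_f).
$$
Multiply by $\pi_f$ and sum over $f$. By Jensen's inequality the right side is then at most $\log M$, and rearranging gives (8).

For (9), let $x=(\log M)/(\rho n)$. If $0<x\le1$, take $s=x^{1/(2+\alpha)}$. If $x=0$ then $M=1$, and if $x>1$ then the right side of (9) exceeds $1$; in both cases (9) is immediate. □

Inequality (9) is the bound in Theorem 5 of Herbei and Wegkamp (2005), and $C\le A+9/2$ for $\rho\le1$. No single constant can serve for all $\rho>0$. Otherwise, letting $\rho\to\infty$ would give $\mathbb E\Delta_d(\widehat f)=0$ whenever $f^*\in\mathcal F$. This is false when $d=1/2$, $\eta\equiv3/4$ and $\mathcal F$ consists of the two constant predictions.

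For infinite classes, let $\mathcal G(v)=\{g_f:f\in\mathcal F,\ \mathbb Eg_f^2\le v\}$. Let $H(x,\mathcal G(v))$ be the logarithm of the least number of brackets $\{g:l\le g\le l'\}$ with $\|l'-l\|_2\le x$ that cover $\mathcal G(v)$. The next proof uses dyadic peeling and one bracketing cover per shell. Both devices are standard; see Van de Geer (2000) and Zhivotovskiy (2017).

**Theorem 4.** *Assume (6) and put $\beta=\alpha/(1+\alpha)$. There are constants $c_0,c>0$, depending only on $A$ and $\alpha$, with the following property. Suppose that*
$$
\Psi(v)\ge\int_0^v\sqrt{H(x,\mathcal G(v))}\,dx\quad\text{for all }v>0,
$$
*that $\Psi(t^\beta)/t$ is nonincreasing in $t$, and that $\delta_n>0$ satisfies*
$$
\sqrt n\,(\bar\Delta+\delta_n)^2\ge c_0\Psi\big((\bar\Delta+\delta_n)^\beta\big). \tag{10}
$$
*Then, for all $\delta>\delta_n$,*
$$
\mathbb P\{\Delta_d(\widehat f)\ge2\bar\Delta+\delta\}\le2\exp(-cn\delta^{2-\beta}).
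$$

*Proof.* Let $K=(2A+2)^{1/\beta}$ if $\beta>0$, and $K=1$ if $\beta=0$. Put $c=1/(1152K)$, $c_0=4K/\sqrt c$ and $u=\bar\Delta+\delta_n$. Choose $\bar f\in\mathcal F$ with $\Delta_d(\bar f)\le\bar\Delta+\delta/2$.

Fix $t$ with $2\bar\Delta+\delta\le t\le1$, and let $v=(Kt)^\beta$. Then $u\le t\le v\le Kt^\beta$ and $\Delta_d(\bar f)\le t/2$. Lemma 2 with $f'=f^*$ and $s=t^{1-\beta}$ shows that
$$
\mathbb Eg_f^2\le\min\{1,(2A+2)t^\beta\}\le v\qquad\text{whenever }\Delta_d(f)<2t.
$$

Take a minimal cover of $\mathcal G(v)$ by $e^H$ brackets of width $t/4$, with ends truncated to $[-1,1]$. Entropy is nonincreasing in the width, so the assumptions give
$$
\frac t4\sqrt H\le\Psi(v)\le\frac{Kt}{u}\Psi(u^\beta)\le\frac{Kt\sqrt n\,u}{c_0}.
$$
Hence $H\le cnu^2\le cnt^{2-\beta}$.

If $t\le\Delta_d(\widehat f)<2t$, the lower end $l$ of a bracket containing $g_{\widehat f}$ satisfies $\mathbb El\ge3t/4$ and $P_nl\le P_ng_{\bar f}$. For each fixed lower end with $\mathbb El\ge3t/4$, the function $h=l-g_{\bar f}$ has
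$$
|h|\le2,\qquad\mathbb Eh\ge t/4,\qquad\|h\|_2\le t/4+2\sqrt v\le3\sqrt v.
$$
Thus (7) with $\lambda=t/(72v)$ gives
$$
\mathbb P\{P_nh\le0\}\le\exp\{-nt^2/(576v)\}\le\exp(-2cnt^{2-\beta}).
$$
A union bound over the brackets yields
$$
\mathbb P\{t\le\Delta_d(\widehat f)<2t\}\le\exp(-cnt^{2-\beta}).
$$
This also holds for $t>1$, when the event is empty.

Finally, sum over $t=2^j(2\bar\Delta+\delta)$, $j\ge0$. With $w=\exp(-cn\delta^{2-\beta})$, the $j$th term is at most $w^{j+1}$. The required probability is therefore at most $\min\{1,w/(1-w)\}\le2w$. □

**Remark.** Theorem 6 of Herbei and Wegkamp (2005) leaves the type of entropy and the constant $c_0$ unspecified. Theorem 4 is their statement read with bracketing entropy and a sufficiently large $c_0$. The square in their condition (27), our (10), is what allows us to avoid chaining. The rate for VC classes that they announce after their theorem requires a weaker hypothesis than (10), and we do not prove it here.

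## 5 Unequal misclassification costs

Suppose that wrongly predicting $1$ costs $\theta\ge1$. Code that decision as $\theta$, so that its cost $\ell(\theta,p)=\theta(1-p)$ has slope $-\theta$ and (4) remains true. Since $d\le1-d/\theta$, an optimal decision at $p$ is
$$
\varphi(p)=\theta\,\mathbb 1_{\{p>1-d/\theta\}}-\mathbb 1_{\{p<d\}}.
$$
Let $\widehat f=\varphi\circ\widehat\eta$, and let $\Delta_{d,\theta}$ denote the regret for these costs.

**Theorem 5.** *For all $0\le d\le1/2$, $\theta\ge1$ and $\delta\ge0$,*
$$
\Delta_{d,\theta}(\widehat f)\le\theta\,\mathbb P\{|\widehat\eta(X)-\eta(X)|>\delta\}+\delta\,\mathbb P\{|d-\eta(X)|\le\delta\}+\theta\delta\,\mathbb P\{|1-d/\theta-\eta(X)|\le\delta\}.
$$

*Proof.* Define $p,q,r$ as in the proof of Theorem 1. The costs at $p$ lie in $[0,\theta]$, so $r\le\theta$. If $|q-p|\le\delta$, the same two reasons as before give
$$
r\le\big(\varphi(q)-\varphi(p)\big)(q-p)\le\delta\big(\mathbb 1_{\{|d-p|\le\delta\}}+\theta\,\mathbb 1_{\{|1-d/\theta-p|\le\delta\}}\big).
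$$
Take expectations. □

Theorem 8 of the 2005 preprint has the coefficients $2-d-d/\theta$, $\delta$ and $\delta$ in place of $\theta$, $\delta$ and $\theta\delta$. That version fails for $d>0$ and $\theta>1$. Take $\eta\equiv1$, $\widehat\eta\equiv1-d/\theta$ and $\delta=d/\theta$. The plug-in rule rejects and has regret $d$, whereas the printed bound is $d/\theta$. In this example Theorem 5 holds with equality.
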